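\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\vcdim}{\operatorname{VC-dim}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\newtheorem{prop}{Proposition}
\newtheorem{thmx}{Theorem}
\renewcommand{\thethmx}{\Alph{thmx}}
\newtheorem*{mainthm}{Main Theorem}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\title{On the Vapnik-Chervonenkis dimension of operator norm balls and Loewner intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Axis-parallel cubes are the operator norm balls in the space of real diagonal matrices, and their Vapnik-Chervonenkis dimension is linear in the dimension of that space. We show that linear growth fails in full matrix spaces. For real or complex $n\times m$ matrices with $n\le m$, and for self-adjoint $n\times n$ matrices, the operator norm balls have Vapnik-Chervonenkis dimension $d(\log_2 n+\log_2\log_2 n+O(\log\log\log n))$ as $n\to\infty$, where $d$ is the real dimension of the space. In the self-adjoint case the same formula holds for translates of the semidefinite cone and, with $2d$ in place of $d$, for intervals of the Loewner order.
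\end{abstract}

\section{Introduction}

Let $\mathcal E$ be a \emph{concept class}, that is, a family of subsets of some fixed set. A member $E$ of $\mathcal E$ \emph{carves out} the subset $E\cap S$ from a finite set $S$, and $\mathcal E$ \emph{shatters} $S$ if all subsets of $S$ arise in this way. The \emph{Vapnik-Chervonenkis dimension}, or VC dimension, of $\mathcal E$ is
$$
\vcdim(\mathcal E)=\sup\{\#S : S\text{ is finite and shattered by }\mathcal E\}.
$$
This parameter goes back to \cite{vc}. It governs the number of random examples needed to learn a member of $\mathcal E$, or to estimate the probabilities of all members at once, when nothing is known about the underlying distribution.

For the most familiar classes in $\R^d$ the VC dimension is linear in $d$. It is $d+1$ for Euclidean balls, by a theorem of Dudley \cite{dudley}. Wenocur and Dudley \cite{wd} found the values $d$ for the orthants $\prod_i(-\infty,b_i]$ and $2d$ for the boxes $\prod_i[a_i,b_i]$. For the balls of $\ell_\infty^d$, the value $\lfloor(3d+1)/2\rfloor$ was announced by Despr\'es \cite{despres} and proved by G\'omez G\'omez and Kaufmann \cite{gk}. Their proof passes through \emph{degenerate balls}, which are limits of balls whose radii tend to infinity, and they propose studying such sets in other normed spaces. There is no bound valid for all norms, since some norms on $\R^3$ have balls of infinite VC dimension; see \cite{bhusal}. A natural class with finite but superlinear VC dimension was found by Gillibert, Lachmann and M\"ullner \cite{glm}: for boxes on the $d$-dimensional torus, it is $d\log_2d+O(d\log\log d)$.

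\medskip

The space $\ell_\infty^d$ is the space of real diagonal matrices with the operator norm, and its coordinatewise order is the Loewner order. Orthants, cubes and boxes thus have counterparts among general matrices, and we ask whether the linear bounds extend to them.

Let $\K$ be $\R$ or $\C$. We write $\MM_{n,m}$ for the space of $n\times m$ matrices over $\K$, and $\HH_n$ for the space of self-adjoint $n\times n$ matrices. Both carry the operator norm. For either space $E$, let $\mathcal C(E)$ be its class of closed balls. In $\HH_n$, the relation $X\preceq A$ means that $A-X$ is positive semidefinite. Let $\mathcal L_n$ be the class of \emph{cones} $\{X:X\preceq A\}$, where $A\in\HH_n$ is the \emph{apex}, and let $\mathcal R_n$ be the class of \emph{intervals} $\{X:A\preceq X\preceq B\}$. Dimensions of spaces are taken over $\R$, logarithms are to base $2$, and
$$
\Lambda(n)=\log n+\log\log n,\qquad \Lambda_0(n)=\Lambda(n)-\log\log\log n .
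$$
The letter $C$ and the notation $O(\cdot)$ refer to absolute constants.

\begin{mainthm}
Let $16\le n\le m$, and let $(\mathcal E,d)$ be one of the pairs
\begin{gather*}
(\mathcal C(\MM_{n,m}),\ \dim\MM_{n,m}),\qquad (\mathcal C(\HH_n),\ \dim\HH_n),\\
(\mathcal L_n,\ \dim\HH_n),\qquad (\mathcal R_n,\ 2\dim\HH_n).
\end{gather*}
Then
$$
d\,(\Lambda_0(n)-C)\le\vcdim(\mathcal E)\le d\,(\Lambda(n)+C).
$$
For the two classes of balls, this remains true if the radius is fixed at any positive value.
\end{mainthm}

So none of the three linear bounds extends. The proportions also change: the VC dimensions of orthants, cubes and boxes are asymptotically in the ratio $1:\frac32:2$, and those of their counterparts in $\HH_n$ are in the ratio $1:1:2$.

The upper bound is a routine application of Warren's theorem \cite{warren}, in the manner of Goldberg and Jerrum \cite{gj}. Bounds of this order are known in control theory, where Chamanbaz et al.\ \cite[Theorem 2]{cdtvw} obtained $2d\log(4en^2)$ for strict $n\times n$ linear matrix inequalities in $d$ variables. Our contribution is the lower bound, which shows that Warren's estimate is attained in both of its leading terms. We know of no earlier superlinear lower bound for these classes.

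As in \cite{gk}, we first treat a special family of degenerate balls. The ball of $\HH_n$ with center $A-RI$ and radius $R$ is
\begin{equation}\label{eq:degenerate}
\{X: A-2RI\preceq X\preceq A\}.
\end{equation}
On any finite set it agrees with the cone of apex $A$ once $R$ is large, so cones are degenerate balls. Let $\Delta_k$ be the space of real diagonal $k\times k$ matrices. Let $v_k$ be the VC dimension of the class of cones in the real space $\HH_k$ whose apex lies in $\Delta_k$, and put $v_0=0$. Among diagonal matrices these cones are just orthants, and they shatter only $k$ points. Among all symmetric matrices they shatter many more.

\begin{thmx}
For $k\ge16$, we have $k(\Lambda_0(k)-C)\le v_k\le k(\Lambda(k)+C)$.
\end{thmx}

The second step shows that the antidiagonals of one matrix can serve as independent diagonal apexes.

\begin{thmx}
Let $2\le n\le m$, $\kappa=\dim\K$ and $n_h=\lfloor n/2^h\rfloor$. Then
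\begin{align}
\vcdim(\mathcal C(\HH_n))&\ge\vcdim(\mathcal L_n)\ge2\kappa\sum_{k=1}^{n-1}v_{\lfloor k/2\rfloor},\label{eq:B1}\\
\vcdim(\mathcal C(\MM_{n,m}))&\ge\kappa\sum_{h\ge1}\Big((m-n_h+1)\,v_{n_h}+2\sum_{1\le k<n_h}v_k\Big).\label{eq:B2}
\end{align}
Both bounds hold for balls of any fixed positive radius.
\end{thmx}

Section 2 proves Theorems A and B and deduces the Main Theorem. Section 3 gives the order of magnitude of the VC dimension of balls in the self-adjoint part of every finite-dimensional $C^*$-algebra.

\section{Proof of main results}

Write $\lambda(M)$ for the least eigenvalue of a self-adjoint matrix $M$. Its sign is invariant under congruence. We use the standard first-order perturbation formula \cite[Chapter II]{kato}: if $Z$ is self-adjoint and the columns of $U$ are an orthonormal basis of the eigenspace of $\lambda(M)$, then
\begin{equation}\label{eq:pert}
\lambda(M+\eta Z)=\lambda(M)+\eta\,\lambda(U^*ZU)+o(\eta)\qquad\text{as }\eta\downarrow0.
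\end{equation}

For a nonempty set $\mathcal A\subset\HH_n$, let $v(\mathcal A)$ be the VC dimension of the class of cones in $\HH_n$ with apex in $\mathcal A$. For subsets of $\Delta_k$ we always take $\K=\R$, so that $v_k=v(\Delta_k)$.

A \emph{test of size $p$} is a pair $(V,Y)$, where $V$ is an injective $n\times p$ matrix and $Y\in\HH_p$. Its \emph{value} at $A\in\HH_n$ is $\lambda(V^*AV-Y)$. A finite family of tests is \emph{independent on $\mathcal A$} if, for every assignment of signs $\pm$ to the tests, there is a \emph{witness} $A\in\mathcal A$ at which all the values are nonzero and have the assigned signs. Only finitely many witnesses are needed, so independence is preserved by small perturbations of the tests.

Propositions \ref{prop:tests}, \ref{prop:read} and \ref{prop:blocks} are the ingredients of the lower bounds, and Proposition \ref{prop:upper} gives the upper bounds.

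\begin{prop}\label{prop:tests}
The number $v(\mathcal A)$ is the largest cardinality of a family of tests that is independent on $\mathcal A$. It is attained by tests with $V=I$.
\end{prop}

\begin{proof}
If the cones with apex in $\mathcal A$ shatter a finite set $S$, then the tests $(I,X-\varepsilon I)$, $X\in S$, are independent on $\mathcal A$ for small $\varepsilon>0$.

Conversely, take an independent family and fix its witnesses. Let $(V,Y)$ be one of the tests. After a congruence by $(V^*V)^{-1/2}$ we may assume $V^*V=I$. Put
\begin{equation}\label{eq:point}
X=VYV^*-R(I-VV^*).
\end{equation}
Formula \eqref{eq:pert}, with $M=I-VV^*$ and $\eta=1/R$, gives $\lambda(A-X)\to\lambda(V^*AV-Y)$ as $R\to\infty$. For large $R$, the cones whose apexes are the witnesses therefore realize every labelling of the points $X$. In particular these points are distinct.
\end{proof}

A \emph{reading of length $p$} is a map $\rho:\HH_n\to\Delta_p$ of the form
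$$
\rho(A)=\diag\big(\re(\theta a_{i_1j_1}),\dots,\re(\theta a_{i_pj_p})\big),
$$
where $\theta\in\K$, $|\theta|=1$, and the positions are nested:
$$
i_p<\dots<i_1<j_1<\dots<j_p .
$$
For $A=(a_{ij})$ and $\varepsilon>0$, put $A_\varepsilon=(\varepsilon^{(i+j)^2}a_{ij})$. Isolating entries by quadratic weights is an idea taken from Strassen's degeneration of the matrix multiplication tensor \cite{strassen}.

\begin{prop}\label{prop:read}
Let $\mathcal A\subset\HH_n$ be invariant under all the maps $A\mapsto A_\varepsilon$. For $s=1,\dots,t$, let $\rho_s$ be a reading of length $p_s$, and let $\mathcal B_s\subset\Delta_{p_s}$ be nonempty. Suppose that the image of $\mathcal A$ under $(\rho_1,\dots,\rho_t)$ contains $\mathcal B_1\times\dots\times\mathcal B_t$. Then there are $\sum_sv(\mathcal B_s)$ tests, of size at most $\max_sp_s$, which are independent on $\mathcal A$.
\end{prop}

\begin{proof}
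We claim that for each reading $\rho$ there are injective matrices $V_\varepsilon$ such that
\begin{equation}\label{eq:isolate}
\lim_{\varepsilon\downarrow0}V_\varepsilon^*A_\varepsilon V_\varepsilon=\rho(A)\qquad\text{for all }A\in\HH_n.
\end{equation}
Let $\pi$ exchange $i_l$ and $j_l$ for each $l$. Extend it by linear interpolation to a strictly decreasing involution of $[i_p,j_p]$. Let $\Phi$ be a primitive of $\pi$, and put
$$
G(x,y)=xy-\Phi(x)-\Phi(y).
$$
The function $G(x,\pi(x))$ is continuous, and its derivative vanishes outside a finite set. By adding a constant to $\Phi$ we can make it identically zero. Moreover, $\partial_yG=x-\pi(y)$ is strictly increasing in $y$ and vanishes at $y=\pi(x)$. Hence $G(x,y)>0$ whenever $y\ne\pi(x)$.

Put $f(x)=-x^2-2\Phi(x)$, so that $f(i)+f(j)+(i+j)^2=2G(i,j)$. Let the $l$th column of $V_\varepsilon$ be
$$
\big(\varepsilon^{f(i_l)}\mathbf e_{i_l}+\theta\,\varepsilon^{f(j_l)}\mathbf e_{j_l}\big)/\sqrt2 .
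$$
The columns have disjoint supports, so $V_\varepsilon$ is injective. In $V_\varepsilon^*A_\varepsilon V_\varepsilon$, the entry $a_{ij}$ carries the factor $\varepsilon^{2G(i,j)}$. Only the terms with $j=\pi(i)$ survive in the limit. They contribute $\frac12(\theta a_{i_lj_l}+\bar\theta a_{j_li_l})$ to the $l$th diagonal entry, which proves \eqref{eq:isolate}.

Let $V_{s,\varepsilon}$ correspond to $\rho_s$. For each $s$, choose $v(\mathcal B_s)$ tests $(I,Y)$ independent on $\mathcal B_s$, and replace them by the tests $(V_{s,\varepsilon},Y)$. Given signs for all the tests, take witnesses $B_s\in\mathcal B_s$ for the original ones, and take $A\in\mathcal A$ with $\rho_s(A)=B_s$ for all $s$. By \eqref{eq:isolate}, $A_\varepsilon$ is a witness for the new tests when $\varepsilon$ is small. One $\varepsilon$ serves for all of the finitely many sign assignments.
\end{proof}

The next proposition is the source of the logarithms. It shows that a parameter repeated $r$ times along the diagonal can account for almost $\Lambda(r)$ points.

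\begin{prop}\label{prop:blocks}
Let $g\ge3$, $r\ge16$ and $\mathcal B_{g,r}=\{c_1I_r\oplus\dots\oplus c_gI_r:\mathbf c\in\R^g\}$. Then
$$
v(\mathcal B_{g,r})\ge g\log r+(g-2)\log\log r-2g .
$$
\end{prop}

\begin{proof}
All matrices in this proof are real. Put $w(z)=(z+1)\cdots(z+r)$.

\emph{Step 1: a plane curve with many independent kernels.} For $M\in\HH_r$, let
$$
L(y,z)=\diag(z+1,\dots,z+r)+yM .
$$
The polynomial $\det L$ has total degree $r$. We claim that $M$ can be chosen so that
\begin{enumerate}
\item $\det L$ is irreducible in $\R[y,z]$, and
\item the polynomial $\tr(Z\adj L)$ is nonzero for every nonzero $Z\in\HH_r$.
\end{enumerate}
If $M$ is the all-ones matrix, then $\det L=w(z)+yw'(z)$. This is irreducible, because $w$ and $w'$ are coprime. Among polynomials of degree exactly $r$ the reducible ones form a closed set, as one sees by normalizing the factors and using compactness. So Property 1 holds on a nonempty open set of matrices $M$.

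Property 2 says that a linear map depending polynomially on $M$ is injective. It therefore holds on a dense set if it holds for one $M$. Take $M_{ab}=1$ for $|a-b|=1$, and $M_{ab}=0$ otherwise. Expanded in powers of $y$, the $(a,a+s)$ entry of $L^{-1}$ begins with
$$
(-y)^s\prod_{i=a}^{a+s}(z+i)^{-1}.
$$
Given $Z\neq0$, let $s\ge0$ be least such that some $Z_{a,a+s}$ is nonzero. The coefficient of $y^s$ in $\tr(ZL^{-1})$ is a nonzero multiple of $\sum_aZ_{a,a+s}\prod_{i=a}^{a+s}(z+i)^{-1}$. This function has a pole at $z=-a$ for the least $a$ with $Z_{a,a+s}\ne0$, so it is nonzero. The claim follows.

Fix $M$ with both properties. For $y$ in a small interval around $0$, put $z(y)=-\lambda(L(y,0))$. Then $L(y,z(y))$ is positive semidefinite, and its kernel is spanned by a single vector $\mathbf u(y)$ with first coordinate $1$. Its adjugate is a multiple of $\mathbf u(y)\mathbf u(y)^T$.

The matrices $\mathbf u(y)\mathbf u(y)^T$ span $\HH_r$. Otherwise some $Z\ne0$ is orthogonal to all of them, and $\tr(Z\adj L)$ has infinitely many common zeros with $\det L$. But $\tr(Z\adj L)$ is nonzero and has degree less than $r$, so it is coprime to $\det L$. This contradicts B\'ezout's theorem.

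We can thus choose $r(r+1)/2$ values of $y$ at which the numbers $\mathbf u(y)^TZ\mathbf u(y)$ may be prescribed freely. Let
$$
\alpha=\lfloor\log(r(r+1)/2)\rfloor\ge2\log r-2,
$$
and label $2^\alpha$ of these values as $y_\sigma$, $\sigma\in\{\pm1\}^\alpha$. Write $z_\sigma=z(y_\sigma)$, $\mathbf u_\sigma=\mathbf u(y_\sigma)$ and $L_\sigma=L(y_\sigma,z_\sigma)$. Choose $Z_1,\dots,Z_\alpha\in\HH_r$ with
\begin{equation}\label{eq:Z}
\mathbf u_\sigma^TZ_j\mathbf u_\sigma=\sigma_j\qquad\text{for all }\sigma\text{ and }j.
\end{equation}

\emph{Step 2: rational functions of one variable.} Let $\beta=\lfloor\Lambda(r)\rfloor-1$. Then $\beta\ge\Lambda(r)-2\ge\log r$ and $2^\beta\le\frac12r\log r$. Bhat and Savage \cite{bs} proved that $\{\pm1\}^\beta$ has a cyclic Gray code in which the numbers of changes of any two coordinates differ by at most $2$. So we can list $\{\pm1\}^\beta$ as $\tau(1),\dots,\tau(2^\beta)$ in such a way that each coordinate changes at most $2^\beta/\beta+2\le r-1$ times.

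By placing one root at each change, we obtain polynomials $q_1,\dots,q_\beta$ of degree less than $r$ such that $q_j(x)$ has sign $\tau_j(x)$ for $x=1,\dots,2^\beta$. The functions
$$
\psi_j(x)=\frac{q_j(x)}{w(x)}=\sum_{a=1}^r\frac{\gamma_{ja}}{x+a}
$$
have the same signs at these points. After multiplying each $q_j$ by a small positive number, we may assume $|\gamma_{ja}|<1$.

\emph{Step 3: the tests.} For $\mathbf x=(x_1,\dots,x_{g-2})$ with positive entries, put
$$
\Psi(\mathbf x)=\sum_{i=1}^{g-2}\sum_{a=1}^r\frac1{x_i+a}.
$$
For $\delta,\eta>0$, consider the following matrix functions of $(\mathbf x,y,z)$:
\begin{align*}
F_j&=L(y,z)+\delta Z_j &&(j\le\alpha),\\
F_{ij}&=L(y,z)-\eta\big(\Psi(\mathbf x)-\psi_j(x_i)\big)\mathbf e_1\mathbf e_1^T&&(i\le g-2,\ j\le\beta).
\end{align*}
Given $\sigma\in\{\pm1\}^\alpha$ and $\mathbf x\in\{1,\dots,2^\beta\}^{g-2}$, evaluate them at
$$
y=y_\sigma,\qquad z=z_\sigma+\eta\,\Psi(\mathbf x)/\|\mathbf u_\sigma\|_2^2 .
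$$
By \eqref{eq:pert} and \eqref{eq:Z}, we can fix $\delta$ so that $\lambda(L_\sigma+\delta Z_j)$ has sign $\sigma_j$ for all $\sigma$ and $j$. Then $\lambda(F_j)$ has sign $\sigma_j$ for small $\eta$. Next, $F_{ij}=L_\sigma+\eta Z$, where $Z$ does not depend on $\eta$ and
$$
\mathbf u_\sigma^TZ\mathbf u_\sigma=\Psi(\mathbf x)-\big(\Psi(\mathbf x)-\psi_j(x_i)\big)=\psi_j(x_i).
$$
By \eqref{eq:pert}, $\lambda(F_{ij})$ has sign $\tau_j(x_i)$ for small $\eta$. Fix one such $\eta$ for all $(\sigma,\mathbf x)$. The least eigenvalues of our $\alpha+(g-2)\beta$ functions then take every combination of signs.

It remains to express these functions as tests. Let $D(\mathbf x)$ be the positive definite diagonal matrix with entries $x_i+a$, for $i\le g-2$ and $a\le r$. Let $\mathbf b_{ij}$ have entry $\sqrt{\eta(1-\gamma_{ja})}$ in each position $(i,a)$, and $\sqrt\eta$ in all other positions. Then $F_{ij}$ is the Schur complement of $D(\mathbf x)$ in
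$$
\begin{pmatrix}L(y,z)&\mathbf e_1\mathbf b_{ij}^T\\ \mathbf b_{ij}\mathbf e_1^T&D(\mathbf x)\end{pmatrix}.
$$
Replace $F_{ij}$ by this matrix, and $F_j$ by $F_j\oplus D(\mathbf x)$. The signs of the least eigenvalues do not change. Each new function differs by a constant matrix from
$$
T=(yM+zI_r)\oplus x_1I_r\oplus\dots\oplus x_{g-2}I_r .
$$
Choose $\mu$ so that $M+\mu I_r$ is positive definite, and put
$$
V=\begin{pmatrix}(M+\mu I_r)^{1/2}\\ I_r\end{pmatrix}\oplus I_{(g-2)r},\qquad
\mathbf c=(y,\,z-\mu y,\,x_1,\dots,x_{g-2}).
$$
Then $V$ is injective and $T=V^T(c_1I_r\oplus\dots\oplus c_gI_r)V$. We have found $\alpha+(g-2)\beta$ tests that are independent on $\mathcal B_{g,r}$, and Proposition \ref{prop:tests} gives the bound.
\end{proof}

\begin{remark*}
Property 2 belongs to the classical theory of symmetric determinantal representations of plane curves, which goes back to Dixon \cite{dixon}. The passage from few sign changes to polynomials of low degree is used in \cite{afr}. In Step 3, the shift of $z$ cancels $\Psi$, which lets us use the oscillating functions $\psi_j$ although the Schur complement can only subtract fractions with positive coefficients. The shift is so small that $y$ and $z$ still account for $2\log r-2$ points themselves.
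\end{remark*}

\begin{prop}\label{prop:upper}
Let $2\le n\le m$, and let $E$ be a real subspace of $\MM_{n,m}$ of dimension $d\ge n$. The balls of $\MM_{n,m}$ with center in $E$ have VC dimension at most $d(\Lambda(n)+C)$. Moreover, $\vcdim(\mathcal R_n)\le2(\dim\HH_n)(\Lambda(n)+C)$.
\end{prop}

\begin{proof}
We use the following consequence of \cite[Theorem 2]{warren}. Take $N\ge q$ nonzero real polynomials of degree at most $2n$ in $q$ variables. Then the set where none of them vanishes has at most $2(8enN/q)^q$ connected components.

Suppose that the balls shatter $X_1,\dots,X_N$. Put $q=d+1$, and consider the real polynomials
$$
\det\big(R^2I_n-(X_j-A)(X_j-A)^*\big),\qquad (A,R)\in E\times\R .
$$
By enlarging radii slightly, we can carve out every subset with a ball at whose parameters none of them vanishes. On each component, the least eigenvalue of each of these matrices has constant sign, so the subset carved out is constant. Hence $x=N/q$ satisfies $x<1$ or $2^x\le16enx$. This gives first $x=O(\log n)$, and then $x\le\Lambda(n)+O(1)$. Since $d\ge n$, replacing $d+1$ by $d$ changes only the constant.

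For intervals, apply the same argument to $\det(X_j-A)\det(B-X_j)$ with $q=2\dim\HH_n$, enlarging an interval by passing to $(A-\varepsilon I,B+\varepsilon I)$.
\end{proof}

We now assemble these ingredients.

\begin{proof}[Proof of Theorem A]
The upper bound follows from \eqref{eq:degenerate} and Proposition \ref{prop:upper} with $E=\Delta_k$. For the lower bound we may assume that $k$ is large.

Proposition \ref{prop:blocks} needs repeated parameters, and we obtain them by passing to Hankel matrices. Let $b=\lceil k/2\rceil$, and let $\mathcal H$ be the space of real matrices $(c_{i+j})_{i,j=1}^b$. The $k\times b$ matrix $U=(\nu^i)_{\nu\le k,\,i\le b}$ is injective, and the $(i,j)$ entry of $U^T\diag(\xi_1,\dots,\xi_k)U$ is $\sum_\nu\xi_\nu\nu^{i+j}$. The exponent takes $2b-1\le k$ consecutive values. By the Vandermonde determinant, every element of $\mathcal H$ arises in this way. Replacing each test $(V,Y)$ by $(UV,Y)$, we obtain $v_k\ge v(\mathcal H)$ from Proposition \ref{prop:tests}.

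Put $g=\lceil\log\log k\rceil$, $t=\lfloor k/g\rfloor$ and
$$
r_s=\lfloor\min(s,t-s)/3\rfloor\qquad(1\le s\le t).
$$
Keep only the indices $s$ with $r_s\ge16$. This discards fewer than $100$ of them. For a kept index write $l=sg$ and $r=r_s$, so that $3gr\le l\le k-3gr$. For $a=1,\dots,gr$, put
$$
i_a=\lfloor l/2\rfloor-a,\qquad j_a=\lceil l/2\rceil+a+\lfloor(a-1)/r\rfloor .
$$
These positions are nested. They lie in $\{1,\dots,b\}$, because
$$
i_{gr}\ge\frac{gr-1}2\ge1,\qquad j_{gr}\le\frac{k-gr-1}2+g\le b .
$$
Since $i_a+j_a=l+\lfloor(a-1)/r\rfloor$, the reading with these positions and $\theta=1$ sends $(c_{i+j})$ to
$$
c_{sg}I_{r_s}\oplus\dots\oplus c_{sg+g-1}I_{r_s}.
$$
Different indices $s$ involve disjoint sets of parameters, and $\mathcal H$ is invariant under $A\mapsto A_\varepsilon$. Propositions \ref{prop:tests}, \ref{prop:read} and \ref{prop:blocks}, with $\log\log r_s\le g$, now give
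$$
v_k\ge\sum_sv(\mathcal B_{g,r_s})\ge g\sum_s\big(\Lambda(r_s)-4\big).
$$

The function $(\log x)/x$ decreases for $x\ge4$, so
\begin{equation}\label{eq:slow}
\Lambda(x)\ge\Lambda(x')-2\log(x'/x)\qquad(4\le x\le x').
\end{equation}
Also $\sum_s\log(t/r_s)=O(t)$, because $r_s\ge\min(s,t-s)/4$ and $t^t/t!\le e^t$. Therefore
$$
v_k\ge g(t-100)\Lambda(t)-O(gt)\ge k\Lambda(t)-O(k).
$$
Finally, $\Lambda(t)\ge\Lambda(k)-\log g-O(1)\ge\Lambda_0(k)-O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem B]
The first inequality in \eqref{eq:B1} follows from \eqref{eq:degenerate}, with one large radius for all the balls. For the second, note that an $n\times n$ matrix has two antidiagonals of each length $k<n$. Each of them has $\lfloor k/2\rfloor$ positions above the main diagonal, and these positions are nested. For $k\ge2$, take the reading of their real parts and, if $\K=\C$, also the reading of their imaginary parts. The values of all these readings can be prescribed independently. Now apply Propositions \ref{prop:read} and \ref{prop:tests} with $\mathcal A=\HH_n$.

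\medskip

We turn to \eqref{eq:B2}. For a rectangular matrix $A$, put
$$
\widehat A=\begin{pmatrix}0&A\\A^*&0\end{pmatrix},\qquad\text{so that}\qquad\lambda(\widehat A)=-\|A\|.
$$
If $V=\binom PQ$ is split accordingly, then $V^*\widehat AV=P^*AQ+Q^*A^*P$. Call the test $(V,Y)$ \emph{balanced} if $P^*P=Q^*Q$.

A balanced test can be realized by a ball. Indeed, after a congruence we may assume $P^*P=Q^*Q=I/2$. Then $W=2PQ^*$ is a partial isometry, and the eigenspace of the least eigenvalue $-1$ of $-\widehat W$ is the range of the isometry $V$. The matrix $W'=2PYQ^*$ satisfies $V^*\widehat{W'}V=Y$. For $X=RW+W'$, formula \eqref{eq:pert} gives
$$
\|A-X\|=R-\lambda(V^*\widehat AV-Y)+o(1)\qquad\text{as }R\to\infty .
$$
Thus $N$ balanced tests that are independent on $\{\widehat A:A\in\MM_{n,m}\}$ yield $N$ points shattered by balls of one large radius. We now construct such tests.

Starting from the top, divide the rows into consecutive blocks of sizes $n_1,n_2,\dots$, ignoring empty blocks. Some rows are left over, and at least $n/2^h\ge n_h$ rows lie below block $h$.

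A matrix $A_h\in\MM_{n_h,m}$ has $m-n_h+1$ antidiagonals of length $n_h$, and two of each smaller length. Each occupies nested positions in $\widehat{A_h}$. The set of all matrices $\widehat{A_h}$ is invariant under the weighting in Proposition \ref{prop:read}. That proposition therefore provides
$$
\kappa\Big((m-n_h+1)\,v_{n_h}+2\sum_{1\le k<n_h}v_k\Big)
$$
tests that are independent on this set and have size at most $n_h$.

Let $(V,Y)$, with $V=\binom PQ$, be one of them, of size $p$. Since $p\le m$, a small perturbation makes $Q$ injective. Replacing $(P,Q)$ by $(P/c,cQ)$ does not change the values of the test, and for large $c$ it gives $P^*P\preceq Q^*Q$. Let $P'$ be the $n\times p$ matrix that has $P$ in block $h$, has $(Q^*Q-P^*P)^{1/2}$ in the next $p$ rows, and is zero elsewhere. Put $V'=\binom{P'}Q$. For each $\delta>0$, the test $(V',\delta^hY)$ is balanced.

Given signs for the tests of all blocks, choose a witness $\widehat{A_h}$ for each block. Let $A\in\MM_{n,m}$ have $\delta^hA_h$ in block $h$, and zeros in the leftover rows. The rows below block $h$ carry higher powers of $\delta$, so
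$$
\delta^{-h}\big(V'^*\widehat AV'-\delta^hY\big)\longrightarrow V^*\widehat{A_h}V-Y\qquad\text{as }\delta\downarrow0 .
$$
For small $\delta$, the balanced tests of all blocks together are thus independent. This proves \eqref{eq:B2}. In both parts, a dilation changes the common radius to any prescribed positive value.
\end{proof}

\begin{proof}[Proof of the Main Theorem]
The upper bounds follow from Proposition \ref{prop:upper} and \eqref{eq:degenerate}. For the lower bounds, we use
\begin{equation}\label{eq:vk}
v_k\ge k\Lambda_0(n)-O(\sqrt{kn})\qquad(0\le k\le n).
\end{equation}
For $k\ge16$ this follows from Theorem A, \eqref{eq:slow} and $k\log(n/k)=O(\sqrt{kn})$. For $k<16$ it is trivial.

The sum in \eqref{eq:B1} has fewer than $n$ terms, and $2\kappa\sum_{k<n}\lfloor k/2\rfloor=\dim\HH_n-O(n)$. So \eqref{eq:vk} gives the bounds for $\mathcal L_n$ and $\mathcal C(\HH_n)$.

In \eqref{eq:B2}, block $h$ has at most $2m$ antidiagonals. Their lengths are at most $n2^{-h}$ and add up to $mn_h$. By \eqref{eq:vk}, the block contributes at least
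$$
\kappa mn_h\Lambda_0(n)-O(mn2^{-h/2}).
$$
Since $\sum_hn_h\ge n-\log n-1$, the total is at least $\kappa mn\Lambda_0(n)-O(mn)$.

Finally, suppose that $\mathcal L_n$ shatters $S$, using a finite set $\mathcal A$ of apexes. For large $R$, the set $(RI+S)\cup(-RI-S)$ is shattered by the intervals with endpoints $-RI-A'$ and $RI+A$, where $A,A'\in\mathcal A$. Hence $\vcdim(\mathcal R_n)\ge2\vcdim(\mathcal L_n)$.
\end{proof}

\section{Final remarks}

We have not determined whether the term $\log\log\log n$ can be removed. It comes from the choice of $g$ in the proof of Theorem A: reading $g$ parameters together divides the number of copies of each by $g$, while two parameters in every group miss the term $\log\log r$. Our estimates also do not decide whether the VC dimensions of balls and cones in $\HH_n$ differ by an amount proportional to $\dim\HH_n$, as those of cubes and orthants do in $\R^d$.

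Both $\ell_\infty^d$ and the complex space $\HH_n$ are self-adjoint parts of finite-dimensional $C^*$-algebras. The Main Theorem and the result of \cite{glm} together give the order of magnitude for all such algebras.

\begin{prop}
Let $\K=\C$ and $E=\ell_\infty^{d_0}\oplus\HH_{m_1}\oplus\dots\oplus\HH_{m_t}$, with the maximum norm, where $d_0\ge0$, $t\ge1$ and every $m_i\ge2$. Put $d_1=\sum_im_i^2$. Then $\vcdim(\mathcal C(E))$ lies between two positive absolute multiples of $d_0+d_1\log d_1$.
\end{prop}

\begin{proof}
Regard $E$ as a space of block diagonal matrices. Membership in a ball is the conjunction of a condition on the first summand and a condition on the others. The two classes of conditions have VC dimensions $O(d_0)$ and $O(d_1\log d_1)$, by \cite{gk} and Proposition \ref{prop:upper}. The Sauer-Shelah lemma then gives the upper bound.

For the lower bound, write $\gtrsim$ for an inequality up to a positive absolute factor, and put $N=\vcdim(\mathcal C(E))$. The first summand gives $N\ge d_0$. If $V$ and $Y$ respect the block decomposition, then the point \eqref{eq:point} lies in $E$. Since $I\in E$, every family of such tests that is independent on $E$ has at most $N$ members, by \eqref{eq:degenerate}.

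For $2\le b\le\max_im_i$, let $k_b=\#\{i:m_i\ge b\}$. Tests acting on a single block give
$$
N\ge\sum_i\vcdim(\mathcal L_{m_i})\gtrsim\sum_im_i^2\log m_i\ge\sum_bbk_b\log b .
$$
Next, by \cite[Theorem 1.1]{glm}, products of closed arcs shatter a set $S_b$ of $\gtrsim k_b\log k_b$ points in the product of $k_b$ unit circles. Every closed arc of the unit circle is cut out by a disc of radius $2$. For $a<b$ and $\xi\in S_b$, define a test by restricting each block $A_i$ of size at least $b$ to the coordinates $a,b$ and subtracting $\left(\begin{smallmatrix}0&\xi_i\\\bar\xi_i&0\end{smallmatrix}\right)$. If all diagonal entries of $A$ equal $2+\varepsilon$, the value of this test is
$$
2+\varepsilon-\max_{i:\,m_i\ge b}|(A_i)_{ab}-\xi_i| .
$$
Different pairs $(a,b)$ use different off-diagonal entries. Taking $\varepsilon$ small, we see that all these tests are independent. Hence $N\gtrsim\sum_bbk_b\log k_b$.

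With $x_b=bk_b$, the two estimates give $N\gtrsim\sum_bx_b\log x_b$. We have $\sum_bx_b\ge d_1/2$. The terms with $x_b\le d_1^{1/4}$ have $b\le d_1^{1/4}$, so they contribute at most $d_1^{1/2}$ to $\sum_bx_b$. This gives $N\gtrsim d_1\log d_1$ for large $d_1$, and for bounded $d_1$ it follows from $N\ge1$.
\end{proof}

Consequently, a linear bound such as that of \cite{gk} holds along a family of these spaces if and only if $d_1\log d_1=O(d)$, where $d=\dim E$. Equivalently, the noncommutative summands must account for a fraction $O(1/\log d)$ of the dimension.

\end{document}
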